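\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\N{\mathcal{N}}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cE{\mathcal{E}}\def\cO{\mathcal{O}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}
\def\F{\mathbf{F}}\def\G{\mathbf{G}}\def\K{\mathbf{K}}\def\L{\mathbf{L}}
\def\M{\mathbf{M}}\def\O{\mathbf{O}}\def\Q{\mathbf{Q}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\f{\mathbf{f}}\def\u{\mathbf{u}}\def\v{\mathbf{v}}\def\x{\mathbf{x}}
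\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\blambda{\boldsymbol{\lambda}}\def\bLambda{\mathbf{\Lambda}}
\def\bSigma{\mathbf{\Sigma}}\def\bOmega{\mathbf{\Omega}}\def\bDelta{\mathbf{\Delta}}
\def\bGamma{\mathbf{\Gamma}}\def\bPhi{\mathbf{\Phi}}\def\bPsi{\mathbf{\Psi}}
\def\eps{\varepsilon}\def\Id{\mathrm{Id}}\def\ii{\mathrm{i}}
\def\dTV{d_{\mathrm{TV}}}\def\dHel{d_{\mathrm{Hel}}}\def\dHam{d_{\mathrm{Ham}}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sph}{Sph}\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\sinc}{sinc}

\title[Second-order state evolution]{Second-order state evolution for Approximate Message Passing with rotationally invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The state evolution of an Approximate Message Passing (AMP) algorithm is a law of large numbers for the coordinates of its iterates. For rotationally invariant matrices with a general spectrum, Fan proved this law for weakly differentiable non-linearities.

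We determine how the iterates deviate from it in dimension $n$, for any fixed number of non-degenerate iterations. Empirical averages have bias $O(1/n)$ and satisfy a central limit theorem, with an explicit variance that differs from that of independent coordinates. The trajectories of $k\geq2$ typical coordinates are at total variation distance of exact order $k/n$ from independent Gaussian vectors. The whole array of iterates can be coupled to a Gaussian array so that only order $\sqrt n$ rows differ, and this order is also exact. The non-linearities and test functions need only be Borel with polynomial growth.

The central limit theorem and the upper bounds extend to rectangular matrices, and to AMP for Principal Components Analysis in rotationally invariant noise.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Approximate Message Passing (AMP) algorithms alternate multiplication by a large random matrix with coordinatewise non-linear maps. They are used in regression, compressed sensing, low-rank estimation and spin glass theory; see \cite{FVRS} for a survey. Given a symmetric matrix $\W\in\RR^{n\times n}$, an initial vector $\u_1$ and a matrix $\E$ of side information, the iterates are
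\begin{equation}\label{eq:AMP}
\z_t=\W\u_t-\sum_{s=1}^t\hat b_{ts}\u_s,\qquad \u_{t+1}=u_{t+1}(\z_1,\ldots,\z_t,\E),
\end{equation}
where $u_{t+1}$ acts on rows. The Onsager coefficients $\hat b_{ts}$ are chosen so that the rows of $\Z=(\z_1,\ldots,\z_T)$ resemble samples from a Gaussian law $\N(0,\bSigma)$. The recursion that computes $\bSigma$ is the state evolution. For Gaussian $\W$ it was established in \cite{Bol,BM}.

Suppose instead that $\W=\O^\top\diag(\blambda)\O$, where $\O$ is a Haar orthogonal matrix and the spectrum is general. Opper, \c{C}akmak and Winther \cite{OCW} predicted formulas for $\hat b_{ts}$ and $\bSigma$ in terms of the free cumulants of $\blambda$. Fan proved them, building on the conditioning arguments of \cite{RSF,Tak}. His main theorem \cite[Theorem 4.3]{Fan} states that for fixed $T$, the empirical law of the rows of $\Z$ converges almost surely to the predicted Gaussian law. It assumes that the inputs have moments of all orders, and that the $u_t$ are weakly differentiable, of polynomial growth and non-degenerate. The theorem has since been extended to multivariate non-linearities and spectral initializations \cite{ZWF}, derived by a reduction to orthogonal AMP \cite{LM}, and carried over to wider classes of matrices \cite{DLS,WZF,GJKP}.

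These results are laws of large numbers. They do not give an error bar for the loss of an AMP estimate, or the joint law of a specified group of coordinates. Three lines of work go further.

First, there are finite-sample bounds. Concentration inequalities for averages are proved in \cite{RV} for Gaussian matrices and in \cite{CR} for vector AMP with rotationally invariant designs. Approximations of the iterates in Euclidean norm are developed in \cite{LW,Ree} for Gaussian matrices and in \cite{CYFCL} for an orthogonal AMP algorithm. In particular, Reeves \cite{Ree} constructs a coupling with Euclidean error $O(1)$ for Lipschitz non-linearities. An error of this size can move an empirical average by $n^{-1/2}$, so it does not identify the fluctuations.

Second, there are entrywise results for matrices with independent entries and smooth non-linearities \cite{BHX,Han}. For one coordinate and a pseudo-Lipschitz test function, \cite[Theorem 2.3]{BHX} gives an error $n^{-1/2}$ for a single iterate and $n^{-1/c^T}$ for the trajectory, up to logarithmic factors. A specially randomized iteration for the Sherrington--Kirkpatrick model with exactly Gaussian iterates appears in \cite{HCKO}.

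Third, for Gaussian matrices, the law of large numbers is known without smoothness \cite{Yang,RTA}. Rates of convergence and the extension to orthogonal and vector AMP are left open in \cite{RTA}.

\subsection{Contributions}

We keep the matrix model and the non-degeneracy condition of \cite{Fan}, remove the differentiability assumption, and strengthen the conclusion in three ways (Theorem \ref{thm:main}).
\begin{enumerate}
\item For every Borel test function $\psi$ of polynomial growth, the average $\langle\psi(\Z,\E)\rangle$ has bias $O(1/n)$ and Gaussian fluctuations on the scale $n^{-1/2}$. The variance is obtained by solving a finite linear system.
\item For every set of $k$ rows, the total variation distance from $\N(0,\bSigma)^{\otimes k}$ is $O(k/n)$, with a weighted version when the side information is unbounded. A lower bound of the same order holds on average over sets of size $k\geq2$, for every model covered by the theorem.
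\item The array $\Z$ can be coupled to an array of independent $\N(0,\bSigma)$ rows so that the two are \emph{equal} outside $O(\sqrt n)$ rows in expectation. No coupling achieves a smaller order.
\end{enumerate}
Fan's theorem follows (Corollary \ref{cor:as}), now also for signs, hard thresholds and quantizers. The three statements apply to his algorithm as it is defined, with empirical Onsager coefficients. We are not aware of an earlier published central limit theorem or total variation bound for AMP with rotationally invariant matrices.

The number of iterations is fixed throughout, and the eigenvectors are exactly Haar distributed. We make no claim about growing $T$ or about universality.

\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:PCA} presents the application to Principal Components Analysis (PCA). Sections \ref{sec:sym} and \ref{sec:rect} state the general results for symmetric and rectangular matrices. Section \ref{sec:ideas} explains the method, and the appendices contain the proofs.

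\section{Preliminaries on distances between laws and free cumulants}\label{sec:prelim}

\subsection{Notation and conventions}

We write $\langle\v\rangle$ for the average of the entries of $\v$, and $\Z_S$ for the rows of $\Z$ indexed by $S$. Functions of matrices act row by row. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We abbreviate $Z_{<t}=(Z_1,\ldots,Z_{t-1})$. The letter $g$ denotes a standard normal variable.

All data, including functions, may depend on $n$. The number of iterations $T$, the number of columns of side information, and the positive constants $c,C,C_p,L,q$ do not. Constants may change between lines and may depend on the test function, but never on a set $S$ of coordinates. Inequalities are asserted for all large $n$. A function $\psi$ is \emph{admissible} if it is Borel and $|\psi(x)|\leq L(1+\|x\|)^L$.

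\subsection{Distances between laws}

We use
\[\dTV(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|,\qquad \dHel^2(\mu,\mu')=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2.\]
The function $\dHel^2$ is convex, and is bounded both by $2\dTV$ and by the relative entropy. By Cauchy--Schwarz,
\begin{equation}\label{eq:hel}
|\mu(F)-\mu'(F)|\leq\dHel(\mu,\mu')\big(2\mu(F^2)+2\mu'(F^2)\big)^{1/2}.
\end{equation}
For two random arrays with the same row set, $\dHam$ is the infimum over couplings of the expected number of rows in which they differ. It is a metric on laws.

For a bounded sequence $\tau=\tau_n$, we write $V_n\approx\N(0,\tau^2)$ if $\EE e^{\ii sV_n}-e^{-s^2\tau^2/2}\to0$ for every $s\in\RR$. When $\tau\geq c$, this says that $V_n/\tau$ converges in law to $\N(0,1)$.

\subsection{Free cumulants}

All power series below are formal, and are evaluated only at nilpotent matrices. The free cumulants of a random variable $\Lambda$ are the coefficients of the series $R(x)=\sum_{j\geq1}\kappa_jx^{j-1}$ determined by
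\begin{equation}\label{eq:R}
M(z)=1+zM(z)R(zM(z)),\qquad M(z)=\sum_{j\geq0}\EE[\Lambda^j]z^j.
\end{equation}
Thus $\kappa_1=\EE\Lambda$ and $\kappa_2=\Var\Lambda$. The rectangular free cumulants with ratio $\gamma$ \cite{BG} are the coefficients of the series $R(x)=\sum_{j\geq1}\kappa_{2j}x^j$ determined by
\begin{equation}\label{eq:Rrect}
M(z)=R\big(z(1+M(z))(1+\gamma M(z))\big),\qquad M(z)=\sum_{j\geq1}\EE[\Lambda^{2j}]z^j.
\end{equation}
Here $\kappa_2=\EE\Lambda^2$. These are the conventions of \cite[Section 2]{Fan}. Each cumulant is a polynomial in the moments and in $\gamma$.

\section{Structured Principal Components Analysis}\label{sec:PCA}

Suppose that we observe
\[\W_\alpha=\frac\alpha n\u_*\u_*^\top+\O^\top\diag(\blambda)\O,\qquad\|\u_*\|^2=n,\]
with $\alpha$ fixed and $\O$ Haar distributed. The vectors $\blambda$, $\u_*$ and the initialization $\u_1$ are deterministic. Let $\Lambda$ be a uniformly chosen entry of $\blambda$, with free cumulants $\kappa_j$, and let $(U_1,U_*)$ be a uniformly chosen row of $(\u_1,\u_*)$. Following \cite[Section 3.1]{Fan}, we estimate $\u_*$ by
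\[\f_t=\W_\alpha\u_t-\sum_{s=1}^t\kappa_{t-s+1}\hat\phi_{s+1}\cdots\hat\phi_t\,\u_s,\qquad\u_{t+1}=u_{t+1}(\f_t).\]
The state evolution consists of a centered Gaussian vector $Z$, independent of $(U_1,U_*)$, with covariance $\bSigma=(\sigma_{st})$, and is defined recursively by
\[\mu_t=\alpha\EE[U_*U_t],\quad F_t=\mu_tU_*+Z_t,\quad U_{t+1}=u_{t+1}(F_t),\quad\phi_{t+1}=\EE[Z_tU_{t+1}]/\sigma_{tt},\]
\[\sigma_{st}=\sum_{s'\leq s}\sum_{t'\leq t}\kappa_{s-s'+t-t'+2}\,(\phi_{s'+1}\cdots\phi_s)(\phi_{t'+1}\cdots\phi_t)\,\EE[U_{s'}U_{t'}].\]
We take $\hat\phi_t=\phi_t$. If $u_t$ has an admissible weak derivative, we may instead take $\hat\phi_t=\langle u_t'(\f_{t-1})\rangle$.

\begin{theorem}\label{thm:PCA}
Suppose that each moment of $(\Lambda,U_1,U_*)$ is bounded in $n$, that $\kappa_2\geq c$, and that the $u_t$ are admissible. Suppose that for each $t\leq T$, the $L^2$ distance from $U_t$ to the span of $U_*,U_{<t},Z_{<t}$ is at least $c$. Let $\F=(\f_1,\ldots,\f_T)$, and let $\F^\circ$ have independent rows with laws $\N(u_{*i}(\mu_1,\ldots,\mu_T),\bSigma)$.
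\begin{enumerate}[(a)]
\item For admissible $\psi$, the difference $\mathcal D=\langle\psi(\F,\u_*)\rangle-\EE\psi(F,U_*)$ satisfies $|\EE\mathcal D|\leq C/n$ and $\sqrt n\,\mathcal D\approx\N(0,\tau^2)$, with $\tau^2$ given in Appendix \ref{app:PCA}.
\item For every set $S$, $\dTV(\F_S,\F_S^\circ)\leq(C/n)\sum_{i\in S}(1+|u_{1i}|+|u_{*i}|)^q$.
\item $\dHam(\F,\F^\circ)\leq C\sqrt n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:PCA}.

\begin{remark}
Part (a) covers discontinuous losses, such as the fraction of coordinates whose sign is estimated incorrectly. By part (b), any test or confidence region for $(u_{*i})_{i\in S}$ that is calibrated in the Gaussian sequence model may be applied to $\F_S$. For bounded $\u_1,\u_*$ and a set $S$ chosen in advance, its level changes by $O(|S|/n)$.

Unlike \cite[Theorem 3.1(a)]{Fan}, this theorem requires non-degeneracy, and it uses the cumulants of the noise rather than estimates formed from $\W_\alpha$.
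\end{remark}

\section{General AMP algorithm for symmetric matrices}\label{sec:sym}

Consider (\ref{eq:AMP}) with $\W=\O^\top\bLambda\O$ and $\bLambda=\diag(\blambda)$. We take $\blambda$ and $\E$ deterministic; inputs independent of $\O$ are covered by conditioning. Without loss of generality, $\u_1$ is the first column of $\E$. We write $e_i$ for the rows of $\E$.

\subsection{Debiasing coefficients and covariance}\label{sec:SE}

The empirical laws of the inputs may converge arbitrarily slowly, so we run the state evolution from these laws themselves. Let $\Lambda$ be a uniformly chosen entry of $\blambda$, with free cumulants $\kappa_j$. Let $E$ be a uniformly chosen row of $\E$, with first entry $U_1$.

Given $\bSigma_{t-1}$, let $Z_{<t}\sim\N(0,\bSigma_{t-1})$ be independent of $E$, and for $t\geq2$ set
\[U_t=u_t(Z_{<t},E),\qquad(\phi_{t1},\ldots,\phi_{t,t-1})=\EE[U_tZ_{<t}^\top]\,\bSigma_{t-1}^{-1}.\]
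Let $\bPhi_t$ be the strictly lower-triangular $t\times t$ matrix with entries $\phi_{rs}$, let $\bDelta_t=(\EE[U_rU_s])_{r,s\leq t}$, and define
\begin{equation}\label{eq:SE}
\B_t=R(\bPhi_t),\qquad\bSigma_t=\sum_{i,j\geq0}\kappa_{i+j+2}\,\bPhi_t^i\bDelta_t(\bPhi_t^\top)^j.
\end{equation}
These are the formulas of \cite{OCW,Fan}, with regression coefficients in place of expected derivatives and with $\B_t$ transposed. Each matrix contains its predecessor as a leading block. Lemma \ref{lem:gram} shows that $\bSigma_t$ is positive definite under the assumption below. We drop the subscript when $t=T$, and write $\B=(b_{ts})$.

The algorithm uses the coefficients
\[(\hat b_{ts})=R(\hat\bPhi),\qquad\hat\bPhi=\big(\langle\varphi_{ts}(\z_1,\ldots,\z_{t-1},\E)\rangle\big)_{t,s\leq T},\]
where $\varphi_{ts}=0$ for $s\geq t$, and for $s<t$ the functions $\varphi_{ts}$ satisfy
\begin{equation}\label{eq:unbiased}
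\EE\varphi_{ts}(Z_{<t},E)=\phi_{ts}.
\end{equation}
The constant $\varphi_{ts}=\phi_{ts}$ is always allowed. If $u_t$ has admissible weak derivatives, Gaussian integration by parts allows $\varphi_{ts}=\partial_su_t$, and this gives the algorithm of \cite{Fan}.

\subsection{Variance of the fluctuations}\label{sec:var}

The fluctuations involve a second pair of vectors, which describes the iterates in the eigenbasis of $\W$. Let $N\sim\N(0,\D)$ be independent of $\Lambda$, where $\D=\bDelta-\bPhi\bSigma\bPhi^\top$. Define $\check U,\check Z\in\RR^T$ by the triangular system
\begin{equation}\label{eq:dual}
\check U=\bPhi\check Z+N,\qquad\check Z=(\Lambda\,\Id-\B)\check U.
\end{equation}
Set $X=(U_1,Z_1,\ldots,U_T,Z_T)$ and $\check X=(\check U_1,\check Z_1,\ldots,\check U_T,\check Z_T)$. By Lemma \ref{lem:gram}, $\EE XX^\top$ and $\EE\check X\check X^\top$ are the same positive definite matrix $\G$. Write $\G=\L\L^\top$ for its Cholesky factorization, with $\L$ lower-triangular, and put $\xi=\L^{-1}X$ and $\check\xi=\L^{-1}\check X$.

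Let $\varphi=(\varphi_{ts}(Z_{<t},E))_{t,s\leq T}$, and let $\dot M$ be the $2T\times2T$ matrix whose only non-zero entries are
\[\dot M_{2s-1,2t}=\Big(\sum_{i,j\geq0}\kappa_{i+j+2}\,\bPhi^i\varphi\,\bPhi^j\Big)_{ts}.\]
This matrix accounts for the randomness of $\hat b_{ts}$, and may be omitted when $\varphi$ is constant. For a test function $\psi$ and a symmetric $2T\times2T$ matrix $\K$, put
\begin{equation}\label{eq:psiK}
\psi_\K=\psi(Z,E)-X^\top\K X-2\Tr(\K\G\dot M).
\end{equation}
Choose $\K$ to solve the linear equations, indexed by $1\leq l'\leq l\leq2T$,
\begin{equation}\label{eq:K}
\EE\Cov[\psi_\K,\xi_l\xi_{l'}\mid E]=0\quad(l\text{ even}),\qquad
\EE\Cov[\check X^\top\K\check X,\check\xi_l\check\xi_{l'}\mid\Lambda]=0\quad(l\text{ odd}).
\end{equation}
The variance is then
\begin{equation}\label{eq:tau}
\tau^2(\psi)=\EE\Var[\psi_\K\mid E]+\EE\Var[\check X^\top\K\check X\mid\Lambda].
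\end{equation}

\begin{remark}
Take $T=1$, $\E=\u_1=(1,\ldots,1)$ and a polynomial $\psi$, so that $Z\sim\N(0,\kappa_2)$. Let $a=\EE\psi'(Z)$, $b=\EE\psi''(Z)$ and $P(z)=az+b(z^2-\kappa_2)/2$. The solution of (\ref{eq:K}) has $X^\top\K X=P(Z)$ and $\check X^\top\K\check X=P(\Lambda-\kappa_1)\check U_1^2$, which gives
\[\tau^2(\psi)=\Var\psi(Z)+\kappa_2a^2+2\kappa_3ab+\tfrac12\kappa_4b^2.\]
Independent coordinates would give only the first term.
\end{remark}

\subsection{Main result}

\begin{assumption}\label{ass:sym}\leavevmode
\begin{enumerate}[(a)]
\item $\O$ is Haar distributed, and $\EE|\Lambda|^p+\EE\|E\|^p\leq C_p$ for every $p\geq1$.
\item The functions $u_t$ and $\varphi_{ts}$ are admissible, and (\ref{eq:unbiased}) holds.
\item $\kappa_2\geq c$. For each $t\leq T$, the squared $L^2$ distance $d_t$ from $U_t$ to the span of $U_{<t},Z_{<t}$ is at least $c$.
\end{enumerate}
\end{assumption}

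Part (c) is the finite-$n$ form of the non-degeneracy condition \cite[Assumption 4.2(e)]{Fan}.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:sym} holds. Let $\Z=(\z_1,\ldots,\z_T)$, and let $\Z^\circ$ have $n$ independent $\N(0,\bSigma)$ rows.
\begin{enumerate}[(a)]
\item For admissible $\psi$, the system (\ref{eq:K}) has a unique solution and $\tau(\psi)\leq C$. The difference $\mathcal D=\langle\psi(\Z,\E)\rangle-\EE\psi(Z,E)$ satisfies
\[\|\mathcal D\|_p\leq\frac{C_p}{\sqrt n}\ \text{ for all }p\geq1,\qquad|\EE\mathcal D|\leq\frac Cn,\qquad\sqrt n\,\mathcal D\approx\N(0,\tau^2(\psi)).\]
\item For every $S\subseteq\{1,\ldots,n\}$ with $|S|\geq2$,
\[\frac cn\sum_{i\in S}u_{1i}^2\;\leq\;\dTV(\Z_S,\Z_S^\circ)\;\leq\;\frac Cn\sum_{i\in S}(1+\|e_i\|)^q.\]
The upper bound also holds for $|S|=1$.
\item $c\sqrt n\leq\dHam(\Z,\Z^\circ)\leq C\sqrt n$.
\end{enumerate}
\end{theorem}

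The proof is in Appendix \ref{app:sym}. Averaged over the sets of size $k$, both bounds in (b) are of order $k/n$. By Cauchy--Schwarz, the upper bound tends to zero for every sequence of sets of size $o(n)$. Since $\tau^2$ is a quadratic form, (a) also gives the joint limit for finitely many test functions.

\subsection{Removing the differentiability assumption}

\begin{corollary}\label{cor:as}
Suppose the laws of $\Lambda$ and $E$ converge in the Wasserstein distances of all orders, and mark with $\infty$ the state evolution computed from their limits. Suppose Assumption \ref{ass:sym}(b) holds, each $u_t(z,e)$ is independent of $n$ and continuous in $e$, and $\kappa_2^\infty,d_1^\infty,\ldots,d_T^\infty>0$. Then Theorem \ref{thm:main} applies and $\bSigma\to\bSigma^\infty$. For every fixed admissible $\psi(z,e)$ that is continuous in $e$,
\[\langle\psi(\Z,\E)\rangle\to\EE\psi(Z^\infty,E^\infty)\quad\text{almost surely}.\]
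In particular, the empirical law of the rows of $(\u_1,\ldots,\u_{T+1},\Z,\E)$ converges almost surely in the Wasserstein distances of all orders.
\end{corollary}

With $\varphi_{ts}=\partial_su_t$, this contains \cite[Theorem 4.3]{Fan}. Some non-degeneracy condition is necessary for Borel non-linearities. For example, if $\u_1=(1,0,\ldots,0)$ and $u_2(z)=\mathbf 1\{z\neq0\}$, then $U_2^\infty=0$, whereas every entry of $\u_2$ equals $1$ almost surely.

\section{AMP algorithm for rectangular matrices}\label{sec:rect}

Let $\W=\O^\top\bLambda\Q\in\RR^{m\times n}$, where $\O,\Q$ are independent Haar matrices, $\bLambda$ is deterministic and diagonal, and $\gamma=m/n\in[c,C]$. Let $\E$ and $\E'$ be deterministic side information with $m$ and $n$ rows, the first column of $\E$ being $\u_1$. The iterates are
\begin{align*}
\z_t&=\W^\top\u_t-\sum_{s<t}\hat b_{ts}\v_s,&\v_t&=v_t(\z_1,\ldots,\z_t,\E'),\\
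\y_t&=\W\v_t-\sum_{s\leq t}\hat a_{ts}\u_s,&\u_{t+1}&=u_{t+1}(\y_1,\ldots,\y_t,\E).
\end{align*}

\subsection{Debiasing coefficients and covariances}

Pad the diagonal of $\bLambda$ with zeros to length $m$, or to length $n$, and let $\Lambda_m$, or $\Lambda_n$, be a uniformly chosen entry. Let $R(x)=xr(x)$ be the series (\ref{eq:Rrect}) for $\Lambda_m$. Let $E,E'$ be uniformly chosen rows of $\E,\E'$, and let $Y\sim\N(0,\bSigma)$ and $Z\sim\N(0,\bOmega)$ be independent of them. Put $U_t=u_t(Y_{<t},E)$ and $V_t=v_t(Z_{\leq t},E')$.

Set $\bDelta=\EE UU^\top$ and $\bGamma=\EE VV^\top$. Row $t$ of $\bPhi$ holds the coefficients of the $L^2$ projection of $U_t$ on the span of $Y_{<t}$, and row $t$ of $\bPsi$ holds those of $V_t$ on the span of $Z_{\leq t}$. The formulas of \cite[Section 5.1]{Fan} read
\begin{align*}
\A&=\bPsi\,r(\bPhi\bPsi),&\bSigma&=\sum_{i,j\geq0}(\bPsi\bPhi)^i\big(\kappa_{2(i+j+1)}\bGamma+\kappa_{2(i+j+2)}\bPsi\bDelta\bPsi^\top\big)(\bPhi^\top\bPsi^\top)^j,\\
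\B&=\gamma\bPhi\,r(\bPsi\bPhi),&\bOmega&=\gamma\sum_{i,j\geq0}(\bPhi\bPsi)^i\big(\kappa_{2(i+j+1)}\bDelta+\kappa_{2(i+j+2)}\bPhi\bGamma\bPhi^\top\big)(\bPsi^\top\bPhi^\top)^j.
\end{align*}
They determine the leading blocks in the order $\bOmega_1,\bSigma_1,\bOmega_2,\ldots$. The coefficients $\hat a_{ts},\hat b_{ts}$ are the entries of $\A,\B$ with $\bPhi,\bPsi$ replaced by estimates $\hat\bPhi,\hat\bPsi$ of the same triangular shapes. As in (\ref{eq:unbiased}), each entry in row $t$ of $\hat\bPhi$, or of $\hat\bPsi$, is the empirical average of an admissible function of the arguments of $u_t$, or of $v_t$, whose state evolution mean is the entry being estimated.

\subsection{Main result}

\begin{theorem}\label{thm:rect}
Suppose that each moment of $\Lambda_m,E,E'$ is bounded in $n$, that $\kappa_2\geq c$, and that the $u_t,v_t$ are admissible. Suppose that for each $t\leq T$, the squared $L^2$ distances $d_t$ from $U_t$ to the span of $U_{<t},Y_{<t}$, and $d_t'$ from $V_t$ to the span of $V_{<t},Z_{\leq t}$, are at least $c$. Let $\Y^\circ,\Z^\circ$ be independent arrays with independent $\N(0,\bSigma)$ and $\N(0,\bOmega)$ rows.
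\begin{enumerate}[(a)]
\item For admissible $\psi,\psi'$, the difference
\[\mathcal D=\langle\psi(\Y,\E)\rangle+\langle\psi'(\Z,\E')\rangle-\EE\psi(Y,E)-\EE\psi'(Z,E')\]
satisfies $\|\mathcal D\|_p\leq C_p/\sqrt n$, $|\EE\mathcal D|\leq C/n$ and $\sqrt n\,\mathcal D\approx\N(0,\tau^2)$, with $\tau^2$ given in Appendix \ref{app:rect}.
\item For all sets $S,S'$ of rows,
\[\dTV\big((\Y_S,\Z_{S'}),(\Y_S^\circ,\Z_{S'}^\circ)\big)\leq\frac Cn\Big(\sum_{i\in S}(1+\|e_i\|)^q+\sum_{i\in S'}(1+\|e_i'\|)^q\Big).\]
\item As arrays with $m+n$ rows, $\dHam((\Y,\Z),(\Y^\circ,\Z^\circ))\leq C\sqrt n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:rect}. The argument for Corollary \ref{cor:as} then yields \cite[Theorem 5.3]{Fan} without differentiability.

\section{Proof ideas}\label{sec:ideas}

As in \cite{Bol,RSF,Tak,Fan}, we reveal the Haar matrix one matrix-vector product at a time. Given the past, each new vector is uniform on a sphere in an affine subspace of bounded codimension. The center and radius of the sphere depend smoothly on finitely many empirical averages. We compare laws rather than vectors, so that every Taylor expansion falls on a Gaussian density and none on $u_t$ or $\psi$. Gaussian smoothing is used for a similar purpose in \cite{Yang}.

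For the central limit theorem, observe that a sphere constrains only a few linear and quadratic sums of the coordinates. A test function uncorrelated with all of these fluctuates as it would for independent coordinates. We prove this by a conditional limit argument of the kind found in \cite{Hol}. A general test function is reduced to this case using the fact that $\O$ preserves Gram matrices. We may subtract a quadratic form in the original basis and add it back in the eigenbasis. There are exactly enough quadratic forms to remove all the correlations, and this gives (\ref{eq:K}).

The rate $k/n$ for a single sphere is due to Diaconis and Freedman \cite{DF}. Here the parameters of the sphere fluctuate by $n^{-1/2}$, so a direct comparison gives only $\sqrt{k/n}$. The additional estimate that we propagate is that conditioning on $k$ entire trajectories shifts an empirical average by only $O(\sqrt k/n)$. This makes the first-order effect of the fluctuations $O(k/n)$. Lacker \cite{Lac} obtained the analogous improvement for mean-field diffusions by an entropy hierarchy. The Hamming bound uses Marton's sequential coupling \cite{Mar}, with rows ordered by a greedy deletion rule of the type used in subset selection \cite{AB}.

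Free cumulants enter only in the identity $\EE XX^\top=\EE\check X\check X^\top$, which is implicit in \cite[Appendix A]{Fan}. The decomposition behind (\ref{eq:dual}) is that of Liu and Ma \cite{LM}, who build on \cite{DSL}. We include short proofs by generating functions.

\appendix

\section{The conditioning argument}\label{app:scheme}

This appendix proves one theorem that covers all three models. It uses the facts about spheres in Appendix \ref{app:aux}, whose proofs are independent of the rest of the paper.

\subsection{Haar schemes}

Let $I$ be a set of sites with weights $w_i\geq1$ satisfying $\sum_iw_i^p\leq C_pn$ for all $p$. Consider a fixed number of random columns $\x_1,\ldots,\x_J\in\RR^I$, and reference laws $\nu_i$ on $\RR^J$. Write
\[x_i^j=(x_{i1},\ldots,x_{ij}),\qquad x_S^j=(x_i^j)_{i\in S},\qquad\nu_S=\bigotimes_{i\in S}\nu_i.\]
A \emph{statistic of order $j$} is a family $\psi=(\psi_i)_{i\in I}$ of Borel functions on $\RR^j$, possibly vector or matrix valued, with $\|\psi_i(x)\|\leq L(w_i+\|x\|)^L$. It is \emph{centered} if $\nu_i(\psi_i)=0$ for every $i$. We set
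\[\psi(S)=\sum_{i\in S}\psi_i(x_i^j),\qquad(\psi,\psi')=\frac1n\sum_{i\in I}\Cov_{\nu_i}[\psi_i,\psi_i'].\]

\begin{definition}
The columns form a \emph{Haar scheme} if they are generated as follows from a fixed number of independent Haar matrices. Each matrix $\O$ maps $\RR^{I_\O}$ to $\RR^{\check I_\O}$, where $I_\O$ and $\check I_\O$ are disjoint sets of $n_\O\geq cn$ sites. It comes with statistics $X=(X_1,\ldots,X_D)$ and $\check X=(\check X_1,\ldots,\check X_D)$ that vanish off $I_\O$ and $\check I_\O$ respectively. Their values form the rows of $\X,\check\X\in\RR^{n_\O\times D}$, and
\begin{equation}\label{eq:scheme}
\O\X\M=\check\X
\end{equation}
for a random upper-triangular matrix $\M$ with unit diagonal. The steps $j=1,\ldots,J$ enumerate the pairs $(\O,l)$, with $l$ increasing from $1$ to $D$ for each $\O$. At the step $j$ corresponding to $(\O,l)$, we require the following.
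\begin{enumerate}
\item[(S1)] One of $X_l,\check X_l$, called the \emph{answer}, equals $x_{ij}$ on its set of sites $I_j\in\{I_\O,\check I_\O\}$. The other is a statistic of order $j-1$. Off $I_j$ we have $x_{ij}=0$, also under $\nu_i$. The entries in the first $l$ columns of $\M-\Id$ are polynomials in $h(I)/n$, for a centered vector statistic $h$ of order $j-1$. These polynomials have bounded degrees, bounded coefficients and no constant term.
\item[(S2)] Let $a=X_{<l}$ if the answer is $X_l$, and $a=\check X_{<l}$ otherwise. There is a pair $\theta_0=(\beta_0,v_0)$ such that for every $i\in I_j$, the law of $x_{ij}$ given $x_i^{j-1}$ under $\nu_i$ is $\N(a_i^\top\beta_0,v_0)$.
\item[(S3)] $\sum_i\nu_i(XX^\top)=\sum_i\nu_i(\check X\check X^\top)=n_\O\G$, where the eigenvalues of $\G$ lie in $[c,C]$.
\end{enumerate}
\end{definition}

By (S1), column $l$ of (\ref{eq:scheme}) determines $\x_j$ from $\O$ and the earlier columns. For a positive definite matrix $H$, split into blocks with $H_{22}$ scalar, let
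\[\reg(H)=\big(H_{11}^{-1}H_{12},\;H_{22}-H_{21}H_{11}^{-1}H_{12}\big).\]
Conditions (S2) and (S3) give $\theta_0=\reg(\G_l)$, where $\G_l$ is the leading $l\times l$ block of $\G$. Hence $\|\theta_0\|\leq C$ and $v_0\geq c$, and by induction $\nu_i(\|x\|^p)\leq C_pw_i^{qp}$. In particular, subtracting the means $\nu_i(\psi_i)$ from a statistic gives a centered statistic.

Write $\G=\L\L^\top$, $\xi=\L^{-1}X$ and $\check\xi=\L^{-1}\check X$ as before. The \emph{score} of step $j$ is the vector statistic $s_j=(\xi_l\xi_{l'})_{l'\leq l}$ if the answer is $X_l$, and $s_j=(\check\xi_l\check\xi_{l'})_{l'\leq l}$ otherwise. The linear part of $\M-\Id$ has the form $\dot M(I)/n$ for a centered matrix statistic $\dot M$. Define the statistic
\[\mathsf C_\O=XX^\top-\check X\check X^\top+\frac{n_\O}n\big(\dot M^\top\G+\G\dot M\big).\]

\begin{lemma}\label{lem:K}
For every scalar statistic $\psi$ there are unique symmetric matrices $\K_\O$ such that
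\begin{equation}\label{eq:star}
\psi^*=\psi-\sum_\O\Tr(\K_\O\mathsf C_\O)\quad\text{satisfies}\quad(\psi^*,s_j)=0\text{ for all }j.
\end{equation}
They are linear in $\psi$, and $\|\K_\O\|\leq C(\psi,\psi)^{1/2}$ with $C$ independent of $\psi$.
\end{lemma}

\begin{proof}
Let $c_j$ list the entries $(l,l')$, $l'\leq l$, of $\L^{-1}\mathsf C_\O\L^{-\top}$. The sums $\sum_\O\Tr(\K_\O\mathsf C_\O)$ are the linear combinations of the entries of $c_1,\ldots,c_J$, and the change of coefficients is bounded with bounded inverse. By triangularity, $c_j$ involves only the first $l$ columns of $\dot M$. So (S1) shows that $c_j$ equals $\pm s_j$ plus a statistic of order $j-1$.

Suppose the answer is $X_l$; the other case is the same. Under $\nu_i$ with $i\in I_j$, the variable $\xi_l=(x_{ij}-a_i^\top\beta_0)/\sqrt{v_0}$ is standard normal and independent of $x_i^{j-1}$. Thus $s_j$ is uncorrelated with every statistic of order $j-1$. With (S3), this gives
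\[(c_{j'},s_j)=0\quad(j'<j),\qquad(c_j,s_j)=\pm\frac{n_\O}n\diag(1,\ldots,1,2).\]
The system (\ref{eq:star}) is therefore triangular, with bounded entries and diagonal bounded away from zero. Its right side is at most $C(\psi,\psi)^{1/2}$ by Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{thm:scheme}
Consider a Haar scheme and a centered scalar statistic $\psi$ of order $J$. There is a constant $q$ such that the following hold for every non-empty $S\subseteq I$, with $k_S=\sum_{i\in S}w_i^q$.
\begin{enumerate}[(a)]
\item $\|x_{ij}\|_p\leq C_pw_i^q$ and $\|\psi(S)\|_p\leq C_p\sqrt{k_S}$ for all $p\geq1$.
\item $\|\EE[\psi(I)\mid x_S^J]\|_2\leq C\sqrt{k_S}$.
\item $\dTV(x_S^J,\nu_S)\leq Ck_S/n$.
\item $\dHam(x_I^J,\nu_I)\leq C\sqrt n$.
\item $\psi(I)/\sqrt n\approx\N(0,(\psi^*,\psi^*))$.
\end{enumerate}
\end{theorem}

Taking for $S$ a single site of smallest weight, (b) gives $|\EE\psi(I)|\leq C$.

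\subsection{Proof of Theorem \ref{thm:scheme}}

We prove (a--d) for the first $j$ columns and all centered statistics of order $j$, by induction on $j$. A centered statistic of order $0$ vanishes, so the case $j=0$ is trivial.

Write $V=\cO(r)$ if $\|V\|_p\leq C_pr$ for all $p$, uniformly in $i$ and $S$. By H\"older's inequality, such bounds may be multiplied. The exponent $q$ is increased finitely many times, and always $1\leq k_S\leq Cn$. Let $P_i$ stand for $L(w_i+\|x_i^{j-1}\|)^L$, where $L$ may change between lines. The induction hypothesis gives
\[P_i=\cO(w_i^q),\qquad\sum_{i\in S}P_i=\cO(k_S),\qquad\sum_{i\in I}P_i=\cO(n).\]
Since $w_i\leq Cn$ and Haar matrices are isometries, (\ref{eq:scheme}) also shows inductively that every $|x_{ij}|$ is bounded by a fixed power of $n$.

\medskip
{\bf Step 1: The law of the new column.}
Let $\cF=\sigma(\x_1,\ldots,\x_{j-1})$. We apply successively the conditioning lemma for Haar matrices (\cite[Lemma 4]{RSF}, \cite[Proposition F.1]{Fan}). It states that a Haar matrix, given its action on a subspace, is a Haar isometry from the orthogonal complement of that subspace to the orthogonal complement of its image. Here $\cF$ reveals the first $l-1$ columns of (\ref{eq:scheme}).

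Let $A$ have the rows $a_i=a_i(x_i^{j-1})$, $i\in I_j$. Given $\cF$, the restriction of $\x_j$ to $I_j$ is then uniform among the vectors for which $(A,\x_j)$ has Gram matrix $n_\O H$. The matrix $n_\O H$ is the leading $l\times l$ block of
\[\M^\top\X^\top\X\M\quad\text{if the answer is }\check X_l,\qquad\M^{-\top}\check\X^\top\check\X\M^{-1}\quad\text{if the answer is }X_l.\]
Enlarge $h$ to include the centered versions of $\|a\|^4$ and of the pairwise products of the first $l$ statistics on the side opposite to the answer. Put $\delta=h(I)/n$. By (S1) and (S3), $H$ is a polynomial in $\delta$ with bounded coefficients, equal to $\G_l$ at $\delta=0$.

Let $\mathcal B$ be a ball of constant radius around $\theta_0$ on which $v\geq c$. For a small constant $\eps$, the map $\delta\mapsto\theta=(\beta,v)=\reg(H)$ has bounded first and second derivatives on $\{\|\delta\|\leq\eps\}$, and takes values in the ball concentric with $\mathcal B$ of half the radius. Let $\dot\theta$ be its Jacobian at $0$. On the event $\cE=\{\|\delta\|\leq\eps\}$ we have $A^\top A\succeq cn\,\Id$, $\sum_i\|a_i\|^4\leq Cn$, and
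\begin{equation}\label{eq:step}
x_{ij}=a_i^\top\beta+\sqrt v\,\omega_i\quad(i\in I_j),\qquad\omega\mid\cF\sim\Sph(A),
\end{equation}
where $\Sph(A)$ is defined in Appendix \ref{app:aux}.

By induction $\delta=\cO(n^{-1/2})$, so $\PP[\cE^c]$ decays faster than any power of $n$. All the quantities to be estimated are bounded by a power of $n$. We may therefore discard $\cE^c$, and any other event of similarly small probability.

Call a set \emph{small} if it has at most $\eps_1n$ sites. For small $S'\subseteq I_j$, Cauchy--Schwarz bounds the quantity $\eta_{S'}$ of Lemma \ref{lem:marg} by $Cn^{-1}\sum_{S'}\|a_i\|^2\leq C\sqrt{\eps_1}$. Fix $\eps_1$ so that this is at most $1/2$ and $\eps_1n\leq|I_j|/2$. Lemma \ref{lem:marg} then applies to every small subset of $I_j$.

For $\theta\in\mathcal B$, define the smoothed function
\[\psi_i(x;\theta)=\EE\psi_i\big(x,a_i(x)^\top\beta+\sqrt v\,g\big)\quad(i\in I_j),\qquad\psi_i(x;\theta)=\psi_i(x,0)\quad(i\notin I_j).\]
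Differentiating the Gaussian density gives, for $i\in I_j$,
\begin{equation}\label{eq:score}
\nabla_\theta\psi_i(x;\theta)=\EE\big[\psi_i(x,a_i^\top\beta+\sqrt v\,g)\,\sigma_i\big],\qquad\sigma_i=\Big(\frac{a_ig}{\sqrt v},\frac{g^2-1}{2v}\Big).
\end{equation}
In the same way, $\psi_i(x_i^{j-1};\theta)$ and its first two derivatives in $\theta$ are bounded by $P_i$ on $\mathcal B$. Set $\bar\psi=\psi(\cdot;\theta_0)$ and $\dot\psi=\nabla_\theta\psi(\cdot;\theta_0)$. Both are statistics of order $j-1$, and $\bar\psi$ is centered by (S2).

\medskip
{\bf Step 2: Proof of (a).}
By Lemma \ref{lem:marg}(a), the conditional law of $\omega_{S'}$ for small $S'$ is at most $C$ times the standard Gaussian law. For a single site, this and (\ref{eq:step}) give $x_{ij}=\cO(w_i^q)$. For $i\in I_j$ put
\[f_i(y)=\psi_i(x_i^{j-1},a_i^\top\beta+\sqrt v\,y)-\psi_i(x_i^{j-1};\theta).\]
Given $\cF$, we have $\EE f_i(g)=0$ and $|f_i(y)|\leq P_i(1+|y|)^L$. Decompose
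\begin{equation}\label{eq:decomp}
\psi(S)=\sum_{i\in S\cap I_j}f_i(\omega_i)+\sum_{i\in S}\big[\psi_i(x_i^{j-1};\theta)-\psi_i(x_i^{j-1};\theta_0)\big]+\bar\psi(S).
\end{equation}
Split $S\cap I_j$ into a bounded number of small sets. On each of them, use the Gaussian domination and then the Marcinkiewicz--Zygmund inequality for independent centered variables. The conditional $L^p$ norm of the first sum is at most $C_p(\sum_SP_i^2)^{1/2}$, so this sum is $\cO(\sqrt{k_S})$. The second sum is at most $C\|\delta\|\sum_SP_i=\cO(k_S/\sqrt n)=\cO(\sqrt{k_S})$. The last term is $\cO(\sqrt{k_S})$ by induction.

\medskip
{\bf Step 3: Proof of (b).}
If $S$ is not small, then (b) follows from (a), and (c) is trivial. So let $S$ be small. Put $S'=S\cap I_j$, $\bar S=I_j\setminus S$ and $\cG=\sigma(\cF,x_S^j)$. As $\eta_{S'}\leq1/2$, we have $A_{\bar S}^\top A_{\bar S}\succeq A^\top A/2$.

The law $\Sph(A)$ is invariant under orthogonal maps of $\RR^{\bar S}$ that fix the columns of $A_{\bar S}$. Hence, given $\cG$, the coordinates in $\bar S$ again have the form (\ref{eq:step}), with the law $\Sph(A_{\bar S})$ and new parameters $\tilde\theta=(\tilde\beta,\tilde v)$. The constraints $A^\top\omega=0$ and $\|\omega\|^2=|I_j|$ give
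\[\tilde\beta-\beta=-\sqrt v\,(A_{\bar S}^\top A_{\bar S})^{-1}\sum_{i\in S'}a_i\omega_i,\qquad
|\bar S|(\tilde v-v)=-v\sum_{i\in S'}(\omega_i^2-1)-\|A_{\bar S}(\tilde\beta-\beta)\|^2.\]
Both sums are $\cO(\sqrt{k_S})$, as in Step 2. Therefore
\begin{equation}\label{eq:tilde}
\tilde\theta-\theta_0=\dot\theta\delta+\cO(\sqrt{k_S}/n)=\cO(n^{-1/2}).
\end{equation}
In particular, we may assume that $\tilde\theta\in\mathcal B$.

For $i\in\bar S$ we have $a_i^\top(A_{\bar S}^\top A_{\bar S})^{-1}a_i\leq C\|a_i\|^2/n\leq C/\sqrt n$. So Lemma \ref{lem:marg}(b) shows that $\EE[\psi_i(x_i^j)\mid\cG]$ is within $P_i/n$ of $\psi_i(x_i^{j-1};\tilde\theta)$. Summing and expanding to second order around $\theta_0$,
\[\EE[\psi(I)\mid\cG]=\psi(S)+\bar\psi(I\setminus S)+\dot\psi(I\setminus S)^\top(\tilde\theta-\theta_0)+\cO(1).\]
By (a), $\psi(S)$ and $\bar\psi(S)$ are $\cO(\sqrt{k_S})$. Also $\dot\psi(I\setminus S)=nm_S+\cO(\sqrt n)$, where $m_S=n^{-1}\sum_{i\notin S}\nu_i(\dot\psi_i)$ is deterministic and bounded. With (\ref{eq:tilde}), this yields
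\begin{equation}\label{eq:zeta}
\EE[\psi(I)\mid\cG]=\zeta+\cO(\sqrt{k_S}),\qquad\zeta=\bar\psi(I)+m_S^\top\dot\theta\,h(I).
\end{equation}
The variable $\zeta$ is $\cF$-measurable. By induction, $\zeta=\cO(\sqrt n)$ and $\|\EE[\zeta\mid x_S^{j-1}]\|_2\leq C\sqrt{k_S}$.

It remains to control what the new entries in $S$ reveal about $\zeta$. Let $\mu$ and $\bar\mu$ be the conditional laws of $(x_{ij})_{i\in S'}$ given $\cF$ and given $x_S^{j-1}$. Set
\[\mu_\theta=\bigotimes_{i\in S'}\N(a_i^\top\beta,v),\qquad\Xi=\sum_{i\in S'}(1+\|a_i\|^2)=\cO(k_S).\]
Lemma \ref{lem:marg}(a) and the formula for Gaussian relative entropy give
\begin{equation}\label{eq:kernel}
\dTV(\mu,\mu_\theta)\leq C\Xi/n,\qquad\dHel^2(\mu_\theta,\mu_{\theta_0})\leq C\Xi\|\delta\|^2.
\end{equation}
Thus $\dHel^2(\mu,\mu_{\theta_0})=\cO(k_S/n)$. Since $\mu_{\theta_0}$ is a function of $x_S^{j-1}$ and $\bar\mu=\EE[\mu\mid x_S^{j-1}]$, convexity gives the same bound with $\bar\mu$ in place of $\mu$. Hence $\dHel(\mu,\bar\mu)=\cO(\sqrt{k_S/n})$.

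Let $F$ be any function of $x_S^j$ with $\|F\|_2=1$. Then $\EE\mu(F^2)=\EE\bar\mu(F^2)=1$, and (\ref{eq:hel}) gives
\begin{align*}
\EE[\zeta F]&=\EE[\zeta\,\bar\mu(F)]+\EE\big[\zeta\,(\mu(F)-\bar\mu(F))\big]\\
&\leq\|\EE[\zeta\mid x_S^{j-1}]\|_2+2\|\zeta\|_4\|\dHel(\mu,\bar\mu)\|_4\leq C\sqrt{k_S}.
\end{align*}
So $\|\EE[\zeta\mid x_S^j]\|_2\leq C\sqrt{k_S}$, and (b) follows from (\ref{eq:zeta}).

\medskip
{\bf Step 4: Proof of (c).}
Let $F$ be a function of $x_S^j$ with $|F|\leq1$, and put $F_\theta=\mu_\theta(F)$. For fixed $\theta$ this is a function of $x_S^{j-1}$. The gradient in $\theta$ of the log-density of $\mu_\theta$ is a sum of independent centered vectors $\sigma_i$, so its second moment is at most $C\Xi$. The Hessian of the log-density has mean norm at most $C\Xi$. Hence $\|\nabla F_\theta\|\leq C\sqrt\Xi$ and $\|\nabla^2F_\theta\|\leq C\Xi$ on $\mathcal B$. By (\ref{eq:kernel}) and Taylor's formula, uniformly in $F$,
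\[\EE[F\mid\cF]=F_{\theta_0}+(\nabla F_{\theta_0})^\top\dot\theta\,\delta+\cO(k_S/n).\]
By (b) at step $j-1$, the expectation of the middle term is bounded in absolute value by
\[C\,\|\sqrt\Xi\|_2\,\|\EE[\delta\mid x_S^{j-1}]\|_2\leq Ck_S/n.\]
By (c) at step $j-1$ and (S2), $|\EE F_{\theta_0}-\nu_S(F)|\leq Ck_S/n$. This proves (c).

\medskip
{\bf Step 5: Proof of (d).}
Define $\mu$ and $\mu_\theta$ as above, now with $S'=I_j$. Lemma \ref{lem:ham} gives $\dHam(\mu,\mu_\theta)\leq C\sqrt n$. Maximal couplings of the separate coordinates give
\[\dHam(\mu_\theta,\mu_{\theta_0})\leq C\|\delta\|\sum_{i\in I_j}(1+\|a_i\|)=\cO(\sqrt n).\]
These couplings are built from explicit densities, and so are measurable in the past. Thus replacing $\x_j$ by a sample from $\mu_{\theta_0}$ costs at most $C\sqrt n$ in $\dHam$.

Now couple the first $j-1$ columns to a sample from the reference law, using the induction hypothesis. Extend both arrays by the rule in (S2), with the same Gaussian noise at each site. Rows that agreed continue to agree. The triangle inequality gives (d), and the induction is complete.

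\medskip
{\bf Step 6: Proof of (e).}
By (a), $\X^\top\X=n_\O\G+\cO(\sqrt n)$ and $\M=\Id+\dot M(I)/n+\cO(1/n)$, with $\dot M(I)=\cO(\sqrt n)$. Substituting these in the identity $\check\X^\top\check\X=\M^\top\X^\top\X\M$ gives $\mathsf C_\O(I)=\cO(1)$. Hence $\psi(I)=\psi^*(I)+\cO(1)$. By (S3), the means $\nu_i(\psi_i^*)$ sum to zero, so centering $\psi^*$ does not change $\psi^*(I)$.

Since $\psi$ may be rescaled, it suffices to prove the following by induction on $j$. If $\psi$ is centered, has order $j$, and satisfies $(\psi,s_1)=\ldots=(\psi,s_j)=0$, then
\begin{equation}\label{eq:CLT}
\EE e^{\ii\psi(I)/\sqrt n}-e^{-(\psi,\psi)/2}\to0.
\end{equation}
At $\theta_0$, the vector $\sigma_i$ in (\ref{eq:score}) is a linear image of the centered score $s_j$, by a map that does not depend on $i$. So $\sum_i\nu_i(\dot\psi_i)=0$, and (a) gives $\dot\psi(I)=\cO(\sqrt n)$. For $S=I$, the middle term of (\ref{eq:decomp}) is therefore $\dot\psi(I)^\top(\theta-\theta_0)+\cO(1)=\cO(1)$, and
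\begin{equation}\label{eq:split}
\psi(I)=\bar\psi(I)+\sum_{i\in I_j}f_i(\omega_i)+\cO(1).
\end{equation}

We check the hypotheses of Lemma \ref{lem:CLT} given $\cF$, writing $\EE_g$ for the expectation over $g$ alone. By (\ref{eq:score}),
\[\sum_i\EE_g[f_i(g)\sigma_i]=\sum_i\nabla_\theta\psi_i(x_i^{j-1};\theta)=\dot\psi(I)+\cO(\sqrt n)=\cO(\sqrt n).\]
Next, $\EE_gf_i(g)^2=(\psi^2)_i(x_i^{j-1};\theta)-\psi_i(x_i^{j-1};\theta)^2$. Replacing $\theta$ by $\theta_0$ and applying (a),
\[\frac1n\sum_i\EE_gf_i(g)^2=(\psi-\bar\psi,\psi-\bar\psi)+\cO(n^{-1/2}).\]
Finally, (a) shows that $\sum_i\EE_gf_i(g)^4\leq\sum_iP_i\leq Cn$ with probability tending to one.

There are thus $\cF$-measurable events of probability tending to one on which these hypotheses hold with deterministic error bounds. Lemma \ref{lem:CLT} applies along every sequence of outcomes in these events. Hence
\[\EE\Big[e^{\ii\sum_if_i(\omega_i)/\sqrt n}\,\Big|\,\cF\Big]-e^{-(\psi-\bar\psi,\psi-\bar\psi)/2}\to0\quad\text{in }L^1.\]
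Under $\nu_i$, the function $\bar\psi_i$ is the conditional mean of $\psi_i$ given $x_i^{j-1}$. So $\bar\psi$ is uncorrelated with $s_1,\ldots,s_{j-1}$, and $(\psi,\psi)=(\bar\psi,\bar\psi)+(\psi-\bar\psi,\psi-\bar\psi)$. Now (\ref{eq:CLT}) follows from (\ref{eq:split}) and the induction hypothesis for $\bar\psi$.\qed

\section{Proof for symmetric matrices}\label{app:sym}

\subsection{Equality of the Gram matrices}

\begin{lemma}\label{lem:gram}
Under Assumption \ref{ass:sym}, the recursion (\ref{eq:SE}) is well defined, $\EE XX^\top=\EE\check X\check X^\top=\G$, and the eigenvalues of $\D$, $\bSigma$ and $\G$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
Suppose inductively that the eigenvalues of $\bSigma_{t-1}$ lie in $[c,C]$. We work with vectors and matrices of size $t$, and drop the subscript. The entries of $\bDelta,\bPhi,\B,\bSigma$ are bounded by Assumption \ref{ass:sym}(a,b).

The residual $\tilde U=U-\bPhi Z$ does not involve $Z_t$. By definition, $\tilde U_s$ is orthogonal to $Z_{<s}$. It is also orthogonal to each later $Z_r$, because $Z_r$ is a linear function of $Z_{<s}$ plus centered noise independent of $(Z_{<s},E)$. It follows that $\EE\tilde U\tilde U^\top=\D$, and that the successive Schur complements of $\D$ are $d_1,\ldots,d_t$. In particular, (\ref{eq:dual}) is well defined.

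Consider the series, with coefficients polynomial in $\Lambda$,
\[f(x)=\frac1{1-x(\Lambda-R(x))},\qquad p(x)=(\Lambda-R(x))f(x).\]
Then $f=1+xp$, and (\ref{eq:dual}) gives $\check Z=p(\bPhi)N$. Under the invertible substitution $x=zM(z)$, relation (\ref{eq:R}) reads $M(z)=1+xR(x)$. So $f=M(z)^{-1}(1-z\Lambda)^{-1}$, whence $\EE f=1$ and $\EE p=0$.

Put $\pi(x,y)=\EE[p(x)p(y)]$. Since $\Lambda f=p+Rf$,
\[\EE[\Lambda f(x)f(y)]=y\pi+R(x)(1+xy\pi).\]
The left side is symmetric in $x$ and $y$. Subtracting the identity with $x,y$ exchanged and dividing by $x-y$ gives
\[\pi\cdot(1-xy\rho)=\rho,\qquad\rho(x,y)=\frac{R(x)-R(y)}{x-y}=\sum_{i,j\geq0}\kappa_{i+j+2}x^iy^j.\]
Let $x$ act on matrices as left multiplication by $\bPhi$, and $y$ as right multiplication by $\bPhi^\top$. These operators commute and are nilpotent. We have $\bSigma=\rho\bDelta$ and $\D=(1-xy\rho)\bDelta$, so
\[\EE\check Z\check Z^\top=\pi\D=\bSigma,\qquad\EE\check ZN^\top=\EE[p(\bPhi)]\D=0.\]

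Write $N_t$ as a linear function of $N_{<t}$ plus $\sqrt{d_t}\,g$. Then $\check Z_t$ equals $(\Lambda-\kappa_1)\sqrt{d_t}\,g$ plus a function of $(\Lambda,N_{<t})$, and $\check Z_{<t}$ is a function of $(\Lambda,N_{<t})$. So the Schur complement of $\bSigma_{t-1}$ in $\bSigma$ is at least $\kappa_2d_t$. This bounds $\det\bSigma$ below and closes the induction.

We have shown that $(\tilde U,Z)$ and $(N,\check Z)$ both have second moment matrix $\diag(\D,\bSigma)$. The vectors $X$ and $\check X$ are their images under the same linear map, which is bounded and has determinant $\pm1$. The claims about $\G$ follow.
\end{proof}

\subsection{Fluctuations and upper bounds}\label{sec:upper}

Let $I_\O$ and $\check I_\O$ be two copies of $\{1,\ldots,n\}$, with weights $1+\|e_i\|$ and $1+|\lambda_i|$. The columns are $\check\u_1,\z_1,\ldots,\check\u_T,\z_T$, where $\check\u_t=\O\u_t$ lives on the second copy and $\z_t$ on the first. Put $\check\z_t=\bLambda\check\u_t-\sum_{s\leq t}b_{ts}\check\u_s$. Then (\ref{eq:AMP}) is equivalent to
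\[\O\u_t=\check\u_t,\qquad\O\Big(\z_t+\sum_{s\leq t}(\hat b_{ts}-b_{ts})\u_s\Big)=\check\z_t.\]
This is (\ref{eq:scheme}) with $\X=(\u_1,\z_1,\ldots,\u_T,\z_T)$, $\check\X=(\check\u_1,\check\z_1,\ldots,\check\u_T,\check\z_T)$ and $\M_{2s-1,2t}=\hat b_{ts}-b_{ts}$. Let $\nu_i$ be the law of $Z$ on the first copy, and the law of $\check U$ given $\Lambda=\lambda_i$ on the second.

By (\ref{eq:unbiased}), $\hat\bPhi-\bPhi=h(I)/n$, where $h$ is the centered version of $\varphi$. Row $t$ of $R(\hat\bPhi)$ uses only the first $t$ rows of $\hat\bPhi$, which are known before $\z_t$. This gives (S1). For (S2), $Z_t$ is a linear function of $Z_{<t}$ plus independent Gaussian noise. Likewise $\check U_t=(\bPhi\check Z)_t+N_t$, where $N_t$ is a linear function of $N_{<t}=(\check U-\bPhi\check Z)_{<t}$ plus independent Gaussian noise. None of the coefficients or variances depends on $i$. Condition (S3) is Lemma \ref{lem:gram}.

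Apply Theorem \ref{thm:scheme} to the centered version of $\psi$ on the first copy, extended by zero. Linearizing $R(\hat\bPhi)$ gives the matrix $\dot M$ of Section \ref{sec:var}, up to centering. So, up to constants at each site, $\psi^*$ equals $\psi_\K$ on the first copy and $\check X^\top\K\check X$ on the second. Thus (\ref{eq:star}) is the system (\ref{eq:K}), and $(\psi^*,\psi^*)=\tau^2(\psi)$. This proves Theorem \ref{thm:main}(a), and the upper bounds in (b) and (c). Lemma \ref{lem:K} shows in addition that $\tau$ is a seminorm, with
\begin{equation}\label{eq:seminorm}
\tau(\psi)\leq C\|\psi(Z,E)\|_2
\end{equation}
for a constant $C$ independent of $\psi$.

\subsection{Lower bounds}

Both lower bounds come from the first iterate $\z_1=(\W-\kappa_1\Id)\u_1$.

\begin{proof}[Lower bound in Theorem \ref{thm:main}(b)]
Let $e=\u_1/\|\u_1\|$, let $e'$ be a unit vector orthogonal to $e$, and put $\zeta=e^\top\z_1$ and $\zeta'=e'^\top\z_1$. The law of $\z_1$ is invariant under orthogonal maps fixing $e$. So the law of $(\zeta,\zeta')$ does not depend on $e'$, and is symmetric in the sign of $\zeta'$.

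Set $\sigma^2=\kappa_2\EE U_1^2\geq c$. The vector $o=\O e$ is uniform on the unit sphere, and $\zeta=\|\u_1\|\sum_i(\lambda_i-\kappa_1)o_i^2$. The fourth moments of $o$ and the identity $\EE\|\z_1\|^2=n\sigma^2$ give
\[\EE\zeta^2=\frac{2n}{n+2}\sigma^2,\qquad\EE\zeta'^2=\frac{n\sigma^2-\EE\zeta^2}{n-1}\leq\sigma^2.\]
Part (a), applied to $U_1Z_1$ and to $Z_1^2$, gives $\EE\zeta^4\leq C$ and $\EE\zeta'^4\leq3\EE\|\z_1\|^4/(n-1)^2\leq C$.

For any unit vector $v$ with $v^\top e=\sqrt r$,
\[\EE\cos(sv^\top\z_1)=H(r),\qquad H(r)=\EE\big[\cos(s\sqrt r\,\zeta)\cos(s\sqrt{1-r}\,\zeta')\big].\]
With $\sinc x=(\sin x)/x$, we have uniformly in $r\in[0,1]$
\begin{align*}
H'(r)&=-\frac{s^2}2\EE\Big[\zeta^2\sinc(s\sqrt r\,\zeta)\cos(s\sqrt{1-r}\,\zeta')-\zeta'^2\sinc(s\sqrt{1-r}\,\zeta')\cos(s\sqrt r\,\zeta)\Big]\\
&=-\frac{s^2}2\big(\EE\zeta^2-\EE\zeta'^2\big)+O(s^4).
\end{align*}
Fix a small constant $s$, so that $H'\leq-c$.

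Let $r_S=\sum_{i\in S}u_{1i}^2/\|\u_1\|^2$. As $|S|\geq2$, there are unit vectors $v_0,v_1$ supported on $S$ with $v_0^\top e=0$ and $v_1^\top e=\sqrt{r_S}$. The function $\cos(sv_0^\top\z_1)-\cos(sv_1^\top\z_1)$ depends only on $\Z_S$ and is bounded by $2$. Its mean is $H(0)-H(r_S)\geq cr_S$, while its mean with $\Z^\circ$ in place of $\Z$ is zero. Since $\|\u_1\|^2\leq Cn$, the bound follows.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:main}(c)]
For $\psi=U_1Z_1$, the system (\ref{eq:K}) is solved by $\K_{12}=\K_{21}=1/2$, with all other entries zero. Indeed, the first two columns of $\dot M$ vanish, so $\psi_\K=0$. The variable $\check X^\top\K\check X=(\Lambda-\kappa_1)\check U_1^2$ satisfies the equation with $l=1$ because $\EE\Lambda=\kappa_1$. It satisfies the others because a score is uncorrelated with statistics of lower order. Therefore
\[\tau^2(\psi)=2\kappa_2(\EE U_1^2)^2,\qquad\EE\Var[\psi\mid E]=\kappa_2(\EE U_1^2)^2.\]
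Let $\psi^b=\max(-b,\min(\psi,b))$, so that $\|\psi-\psi^b\|_2\leq C/b$. By (\ref{eq:seminorm}), we can fix a constant $b$ with $\tau^2(\psi^b)\geq\EE\Var[\psi^b\mid E]+c$.

Put $F(\Z)=\cos(\sqrt n(\langle\psi^b(\Z,\E)\rangle-\EE\psi^b(Z,E)))$. Part (a) for $\Z$, and the ordinary central limit theorem for $\Z^\circ$, give $\EE F(\Z^\circ)-\EE F(\Z)\geq c$. Changing one row changes $F$ by at most $2b/\sqrt n$. Hence $\dHam(\Z,\Z^\circ)\geq c\sqrt n/(2b)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:as}}

Let $\psi$ be fixed, admissible and continuous in $e$. By dominated convergence, the map $(\bSigma,e)\mapsto\int\psi(z,e)\,\N(0,\bSigma)(dz)$ is continuous at positive definite $\bSigma$. It grows polynomially in $e$, locally uniformly in $\bSigma$. So Wasserstein convergence of $E$ gives
\begin{equation}\label{eq:conv}
\EE\psi(Z_{<t},E)\to\EE\psi(Z_{<t}^\infty,E^\infty)\quad\text{whenever }\bSigma_{t-1}\to\bSigma_{t-1}^\infty\succ0.
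\end{equation}
The proof of Lemma \ref{lem:gram} applies to the limit laws, and shows that $\bSigma^\infty$ and $\G^\infty$ are positive definite. Applying (\ref{eq:conv}) inductively to the second moments of $(U_{\leq t},Z_{<t})$ gives $d_t\to d_t^\infty$ and $\bSigma_t\to\bSigma_t^\infty$. Thus Assumption \ref{ass:sym} holds for large $n$.

Theorem \ref{thm:main}(a) with $p=4$ and the Borel--Cantelli lemma give $\mathcal D\to0$ almost surely, and (\ref{eq:conv}) identifies the limit. For Wasserstein convergence, apply this to a countable convergence-determining family of bounded continuous functions of $(U_{\leq T+1},Z,E)$, and to the integer powers of the norm of this vector.\qed

\section{Proof for rectangular matrices}\label{app:rect}

\subsection{Equality of the Gram matrices}

As in Lemma \ref{lem:gram}, the residuals $U-\bPhi Y$ and $V-\bPsi Z$ are orthogonal to $Y$ and $Z$ respectively. Their second moment matrices are
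\[\D=\bDelta-\bPhi\bSigma\bPhi^\top,\qquad\D'=\bGamma-\bPsi\bOmega\bPsi^\top,\]
with successive Schur complements $d_t$ and $d_t'$. Take independent $N\sim\N(0,\D)$ and $N'\sim\N(0,\D')$. For $\lambda\in\RR$, solve
\begin{equation}\label{eq:dualrect}
\check U=\bPhi\check Y+N,\quad\check Z=\lambda\check U-\B\check V,\quad\check V=\bPsi\check Z+N',\quad\check Y=\lambda\check V-\A\check U
\end{equation}
in the order $\check U_1,\check Z_1,\check V_1,\check Y_1,\check U_2,\ldots$. Write $\EE_m$ and $\EE_n$ for expectations in which $\lambda$ is an independent copy of $\Lambda_m$ or $\Lambda_n$.

\begin{lemma}\label{lem:gramrect}
Under the hypotheses of Theorem \ref{thm:rect}, the state evolution is well defined and the eigenvalues of $\D,\D',\bSigma,\bOmega$ lie in $[c,C]$. The second moments of $(\check U,\check Y)$ under $\EE_m$ are those of $(U,Y)$, and the second moments of $(\check V,\check Z)$ under $\EE_n$ are those of $(V,Z)$.
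\end{lemma}

\begin{proof}
Define series in $x$ by
\[k=\frac1{(1+R)(1+\gamma R)-\lambda^2x},\qquad f=(1+\gamma R)k,\qquad p=\lambda^2k-rf.\]
Then $f=1+xp$. Substituting $x=z(1+M)(1+\gamma M)$ in (\ref{eq:Rrect}) gives $M(z)=R(x)$ and $f=(1+M)^{-1}(1-z\lambda^2)^{-1}$. Hence $\EE_mf=1$ and $\EE_mp=0$.

Eliminating $\check Y$ and $\check Z$ from (\ref{eq:dualrect}) gives
\[(1+R)(\bPhi\bPsi)\,\check U=\lambda\bPhi\check V+N,\qquad(1+\gamma R)(\bPsi\bPhi)\,\check V=\lambda\bPsi\check U+N'.\]
Multiply the first equation by $\bPsi$, and use $\bPsi(\bPhi\bPsi)^j=(\bPsi\bPhi)^j\bPsi$. With all series evaluated at $\bPsi\bPhi$, the solution is
\[\bPsi\check U=k\big[(1+\gamma R)\bPsi N+\lambda xN'\big],\qquad\check V=k\big[\lambda\bPsi N+(1+R)N'\big],\]
and so
\[\check Y=\lambda\check V-r\,\bPsi\check U=p\,\bPsi N+\lambda k\,N'.\]
In particular, $\EE_m\check YN^\top=0$.

Put $\pi=\EE_m[p(x)p(y)]$ and $\varpi=\EE_m[\lambda^2k(x)k(y)]$. Multiplying $\lambda^2k(x)=p(x)+r(x)f(x)$ by $f(y)$ and taking expectations, and then exchanging $x$ and $y$, we find
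\[(1+\gamma R(y))\varpi=y\pi+r(x)(1+xy\pi),\qquad(1+\gamma R(x))\varpi=x\pi+r(y)(1+xy\pi).\]
Let $\rho_1=(R(x)-R(y))/(x-y)$ and $\rho_2=(r(x)-r(y))/(x-y)$. Take the difference of the two identities, and also $x$ times the first minus $y$ times the second. After division by $x-y$, these give
\begin{equation}\label{eq:rho}
(1-xy\rho_2)\pi-\gamma\rho_1\varpi=\rho_2,\qquad(1-\gamma xy\rho_2)\varpi-xy\rho_1\pi=\rho_1.
\end{equation}
Let $x$ act as left multiplication by $\bPsi\bPhi$ and $y$ as right multiplication by its transpose. With $\tilde\bDelta=\bPsi\bDelta\bPsi^\top$, the definitions read
\[\bSigma=\rho_1\bGamma+\rho_2\tilde\bDelta,\qquad\bPsi\D\bPsi^\top=\tilde\bDelta-xy\bSigma,\qquad\D'=\bGamma-\gamma(\rho_1\tilde\bDelta+xy\rho_2\bGamma).\]
Collecting the coefficients of $\tilde\bDelta$ and $\bGamma$ and using (\ref{eq:rho}),
\[\EE_m\check Y\check Y^\top=\pi\,(\bPsi\D\bPsi^\top)+\varpi\,\D'=\rho_2\tilde\bDelta+\rho_1\bGamma=\bSigma.\]
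Thus $(N,\check Y)$ has the second moments of $(U-\bPhi Y,Y)$, which proves the claim for $(\check U,\check Y)$. This calculation used only that $\bPhi\bPsi$ is nilpotent. Exchanging the two sides replaces $(\Lambda_m,\gamma,M,R)$ by $(\Lambda_n,1/\gamma,\gamma M,\gamma R)$ and preserves (\ref{eq:Rrect}). The claim for $(\check V,\check Z)$ follows.

Finally, apply these identities inductively to leading blocks, in the order $\bOmega_1,\bSigma_1,\bOmega_2,\ldots$. When treating $\bOmega_t$, set $V_t=0$ provisionally; this affects neither $\bOmega_t$ nor $\check Z_{\leq t}$. The new Gaussian variable in $N_t$ enters $\check Z_t$ with coefficient $\lambda\sqrt{d_t}$, and the new one in $N_t'$ enters $\check Y_t$ with coefficient $\lambda\sqrt{d_t'}$. So the successive Schur complements of $\bOmega$ and $\bSigma$ are at least $\gamma\kappa_2d_t$ and $\kappa_2d_t'$. All entries stay bounded, which gives the eigenvalue bounds and shows that the recursion is well defined.
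\end{proof}

\subsection{Proof of Theorem \ref{thm:rect}}

Use $m$ left sites, $n$ right sites and $\max(m,n)$ spectral sites, with weights $1+\|e_i\|$, $1+\|e_i'\|$ and $1+|\lambda_i|$. Here $\lambda_i=0$ for $i>\min(m,n)$. The matrix $\O$ maps the left sites to the first $m$ spectral sites, and $\Q$ maps the right sites to the first $n$. The columns are $\check\u_t=\O\u_t$, $\z_t$, $\check\v_t=\Q\v_t$, $\y_t$, in this order for $t=1,\ldots,T$. The iteration gives
\begin{align*}
\Q\Big(\z_t+\sum_{s<t}(\hat b_{ts}-b_{ts})\v_s\Big)&=\bLambda^\top\check\u_t-\sum_{s<t}b_{ts}\check\v_s,\\
\O\Big(\y_t+\sum_{s\leq t}(\hat a_{ts}-a_{ts})\u_s\Big)&=\bLambda\check\v_t-\sum_{s\leq t}a_{ts}\check\u_s.
\end{align*}
So (\ref{eq:scheme}) holds with $X=(U_1,Y_1,\ldots,U_T,Y_T)$ for $\O$, and $X=(Z_1,V_1,\ldots,Z_T,V_T)$ for $\Q$.

The reference law is that of $Y$ at a left site, that of $Z$ at a right site, and that of $(\check U,\check V)$ in (\ref{eq:dualrect}) with $\lambda=\lambda_i$ at a spectral site. For $i>\min(m,n)$, the system (\ref{eq:dualrect}) splits into two independent halves, and we set the unused half to zero.

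The coefficients $\hat b_{ts}$ use the first $t$ rows of $\hat\bPhi$ and the first $t-1$ rows of $\hat\bPsi$, and $\hat a_{ts}$ use the first $t$ rows of both. This gives (S1). Condition (S2) follows from the first and third equations of (\ref{eq:dualrect}), exactly as in Section \ref{sec:upper}. Condition (S3) is Lemma \ref{lem:gramrect}.

Let $\chi$ be the centered version of the statistic equal to $\psi/\gamma$ on left sites, $\psi'$ on right sites and $0$ on spectral sites. Then $\mathcal D=\chi(I)/n$. Theorem \ref{thm:scheme} gives all the claims, with $\tau^2=(\chi^*,\chi^*)$ and $\chi^*$ defined by the linear system (\ref{eq:star}).\qed

\section{Analysis of AMP for PCA}\label{app:PCA}

\begin{proof}[Proof of Theorem \ref{thm:PCA}]
Put $\E=(\u_1,\u_*)$ and $\z_t=\f_t-\mu_t\u_*$. Then $\u_{t+1}=u_{t+1}(\z_t+\mu_t\u_*)$. Each $Z_s$ is a multiple of $Z_t$ plus a centered variable independent of $(Z_t,E)$. So the projection of $U_{t+1}$ on the span of $Z_{\leq t}$ is $\phi_{t+1}Z_t$, and the state evolution of Section \ref{sec:PCA} is an instance of (\ref{eq:SE}). Inductively the $\mu_t$ are bounded, so Assumption \ref{ass:sym} holds for these non-linearities and Lemma \ref{lem:gram} applies.

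Modify the scheme of Section \ref{sec:upper} by revealing $\check\u_*=\O\u_*$ first. Give this pair the index $l=0$, so that $X_0=U_*$ and $\check X_0=\check U_*$. With $\hat\mu_t=\alpha\langle\u_*\u_t\rangle$, the iteration reads
\[\O\Big(\z_t+\sum_{s\leq t}(\hat b_{ts}-b_{ts})\u_s-(\hat\mu_t-\mu_t)\u_*\Big)=\check\z_t.\]
The difference $\hat\mu_t-\mu_t$ is the average of a centered statistic known before $\z_t$, so (S1) holds.

For the reference law, let $(\check U_*,N)$ be centered Gaussian, independent of $\Lambda$, with the second moments of $(U_*,U-\bPhi Z)$. Define $\check U,\check Z$ by (\ref{eq:dual}). Condition (S2) holds as before, now projecting $N_t$ on $(\check U_*,N_{<t})$. Since $\EE p(\bPhi)=0$,
\[\EE[\check U_*\check Z]=0=\EE[U_*Z],\qquad\EE[\check U_*\check U]=\EE[\check U_*N]=\EE[U_*U].\]
So the enlarged Gram matrices agree. Their determinant is $\det\bSigma$ times the product of the squared distances in the hypothesis of the theorem. This gives (S3), and Theorem \ref{thm:scheme} applies.

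The variance $\tau^2$ is given by (\ref{eq:psiK}--\ref{eq:tau}) for the enlarged vectors $X,\check X$. The index $l=0$ uses the second equation of (\ref{eq:K}), and $\dot M$ has the additional entries $\dot M_{0,2t}=-\alpha U_*U_t$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

Fix $d\geq0$. For $A\in\RR^{n\times d}$ of rank $d$ with rows $a_i$, let $\Sph(A)$ be the uniform law on
\[\{\omega\in\RR^n:A^\top\omega=0,\ \|\omega\|^2=n\}.\]
Throughout, $\omega\sim\Sph(A)$ and $\bar S$ is the complement of $S$. Let $\chi_m$ be the chi-squared density with $m$ degrees of freedom. Stirling's formula and Fourier inversion give, as $m,n\to\infty$,
\begin{equation}\label{eq:chi}
\sup\chi_m=\frac{1+O(1/m)}{\sqrt{4\pi m}},\qquad\chi_{n-d}(n)=\frac{1+O(1/n)}{\sqrt{4\pi n}},\qquad\sup|\chi_m'|=O(1/m).
\end{equation}

\subsection{Marginals of the uniform law on a sphere}

\begin{lemma}\label{lem:density}
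Suppose $m=|\bar S|\geq d+3$ and $A_{\bar S}$ has rank $d$. The density of $\omega_S$ with respect to the standard Gaussian law is
\[\ell_S(y)=\Big(\frac{\det A^\top A}{\det A_{\bar S}^\top A_{\bar S}}\Big)^{1/2}e^{-\varrho/2}\,\frac{\chi_{m-d}(n-\|y\|^2-\varrho)}{\chi_{n-d}(n)},\qquad\varrho=y^\top A_S(A_{\bar S}^\top A_{\bar S})^{-1}A_S^\top y.\]
\end{lemma}

\begin{proof}
The law $\Sph(A)$ is that of a standard Gaussian vector $G$ conditioned on $(A^\top G,\|G\|^2)=(0,n)$. With $H=A_{\bar S}^\top A_{\bar S}$, the pair $(A_{\bar S}^\top G_{\bar S},\|G_{\bar S}\|^2)$ has the bounded continuous density
\[(b,s)\mapsto\det(2\pi H)^{-1/2}e^{-b^\top H^{-1}b/2}\,\chi_{m-d}(s-b^\top H^{-1}b).\]
By Bayes' formula, $\ell_S(y)$ is this density at $(-A_S^\top y,n-\|y\|^2)$, divided by the density of $(A^\top G,\|G\|^2)$ at $(0,n)$. The formula is valid at this particular conditioning value because both sides define laws that are weakly continuous in that value.
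\end{proof}

For $d=0$, part (a) of the next lemma is the bound of \cite{DF}.

\begin{lemma}\label{lem:marg}
Let $\eta_S=\sum_{i\in S}a_i^\top(A^\top A)^{-1}a_i$. Suppose $1\leq|S|\leq n/2$ and $\eta_S\leq1/2$, and put $\eps_S=|S|/n+\eta_S$.
\begin{enumerate}[(a)]
\item $\ell_S\leq1+C\eps_S$. Hence $\dTV(\omega_S,\N(0,\Id))\leq C\eps_S$.
\item If $S=\{i\}$ and $f$ is Borel with $|f(y)|\leq1+y^{2L}$ for an integer $L$, then $|\EE f(\omega_i)-\EE f(g)|\leq C\eps_S$.
\end{enumerate}
The constants depend only on $d$ and $L$.
\end{lemma}

\begin{proof}
We have $\det A_{\bar S}^\top A_{\bar S}/\det A^\top A=\det(\Id-(A^\top A)^{-1}A_S^\top A_S)\geq1-\eta_S$. Part (a) follows from Lemma \ref{lem:density} and (\ref{eq:chi}).

For (b), the measure $(1+C\eps_S-\ell_S)\,\N(0,1)$ is non-negative and has mass $C\eps_S$. Its moment of order $2L$ is also $O(\eps_S)$, because
\[\EE\omega_i^{2L}=\EE g^{2L}\cdot(1-\eta_S)^L\prod_{r=0}^{L-1}\frac n{n-d+2r}.\]
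So the integral of $f$ against this measure is $O(\eps_S)$, and (b) follows.
\end{proof}

\subsection{Coupling and central limit theorem}

\begin{lemma}\label{lem:ham}
$\dHam(\Sph(A),\N(0,\Id))\leq C\sqrt n$, with $C$ depending only on $d$.
\end{lemma}

\begin{proof}
Consider any $m>d$ rows with non-singular Gram matrix $H=\sum_ia_ia_i^\top$. The numbers $a_i^\top H^{-1}a_i$ sum to $d$, so some row can be deleted while multiplying $\det H$ by at least $1-d/m$. Number the rows in the order in which they are deleted by repeating this step. If $\bar S$ consists of the last $m\geq d+3$ rows, then
\[\frac{\det A^\top A}{\det A_{\bar S}^\top A_{\bar S}}\leq\prod_{r=m+1}^n\frac r{r-d}\leq C(n/m)^d.\]
By Lemma \ref{lem:density} and (\ref{eq:chi}), $\ell_S\leq C(n/m)^{(d+1)/2}$.

Let $H_i$ be the expected relative entropy of the law of $\omega_i$ given $\omega_{<i}$, with respect to $\N(0,1)$. The chain rule gives
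\[\sum_{i\leq n-m}H_i=\EE\log\ell_S(\omega_S)\leq C\log(en/m).\]
For $i=1,2,\ldots$, couple this conditional law maximally with $\N(0,1)$, given all earlier choices. The second marginal is $\N(0,\Id)$. By Pinsker's and Jensen's inequalities, coordinate $i$ disagrees with probability at most $\sqrt{H_i/2}$.

Group the indices with $n-i\geq d+3$ according to the integer $r\geq0$ for which $2^{-r-1}n<n-i\leq2^{-r}n$. By Cauchy--Schwarz within each group, the expected number of disagreements is at most
\[d+3+\sum_{r\geq0}\sqrt{C(r+1)2^{-r}n}\leq C\sqrt n.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:CLT}
Let $f_1,\ldots,f_n$ be Borel functions with $\EE f_i(g)=0$, and put $t_i(y)=(a_iy,y^2-1)$. Suppose
\[A^\top A\succeq cn\,\Id,\qquad\sum_i\big(\|a_i\|^4+\EE f_i(g)^4\big)\leq Cn,\qquad\sum_i\EE[f_i(g)t_i(g)]=o(n).\]
Then
\[\EE\exp\Big(\frac\ii{\sqrt n}\sum_if_i(\omega_i)\Big)-\exp\Big(-\frac1{2n}\sum_i\EE f_i(g)^2\Big)\to0.\]
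\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Let $b_i$ list the quantities $1$, $a_ia_i^\top$, $\EE f_i(g)^2$ and $\EE f_i(g)t_i(g)$, so that $\sum_i\|b_i\|^2\leq Cn$. By sampling indices independently with probability $\eps$ and applying Chebyshev's inequality, we find a deterministic set $\bar S$ with
\[\sum_{i\in\bar S}b_i=\eps\sum_{i=1}^nb_i+O(\sqrt n).\]
Write $V_S=n^{-1/2}\sum_{i\in S}f_i(\omega_i)$, and similarly $V_{\bar S}$. Since $\eta_{\bar S}=\eps d+o(1)$, Lemma \ref{lem:marg}(a) applies to $\bar S$ and gives $\EE V_{\bar S}^2\leq C\eps$, with $C$ independent of $\eps$.

By Lemma \ref{lem:density}, $\ell_S(y)$ is a function of $\Theta=n^{-1/2}\sum_{i\in S}t_i(y_i)$. By (\ref{eq:chi}) and $A_{\bar S}^\top A_{\bar S}\succeq(c\eps n/2)\Id$, this function is bounded and Lipschitz, uniformly in $n$ for fixed $\eps$.

Let $\EE_0$ denote expectation with independent standard normal coordinates. Under $\EE_0$, the covariance of $V_S$ and $\Theta$ tends to zero. By Lyapunov's theorem, along any subsequence on which the covariance matrices converge, $(V_S,\Theta)$ converges in law to a Gaussian pair with independent components. Convergence in law is uniform over bounded Lipschitz classes of test functions, and $\EE_0\ell_S=1$. Hence
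\[\EE e^{\ii V_S}=\EE_0\big[e^{\ii V_S}\ell_S\big]=\EE_0e^{\ii V_S}+o(1)=\exp\Big(-\frac{1-\eps}{2n}\sum_i\EE f_i(g)^2\Big)+o(1).\]
The difference in the statement is therefore at most $C\sqrt\eps+o(1)$ in absolute value. Let $\eps\to0$.
\end{proof}

\end{document}
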